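# A Short Convergence Proof for Split Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In split federated learning (SFL), clients train the front of a model and a server trains the rest. Han, Huang, Tian, Tang and Liu (NeurIPS 2024) stated convergence bounds for its two variants, SFL-V1 and SFL-V2, on strongly convex, general convex and non-convex objectives. We give one short proof for both variants, which treats a round as a single perturbed gradient step on the whole model. The original learning-rate conditions need three corrections, as we show by counterexamples. With these corrections, we obtain all six full-participation bounds with their original constants. We also improve the general convex last-iterate rate from $O(T^{-1/3})$ to $O(T^{-1/2})$, where $T$ is the number of rounds. The same argument gives the same rates under partial participation.

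## 1 Introduction

### 1.1 Motivation

SFL [2] lets clients with little computing power train a large model together. The two parts of the model move at different paces. In SFL-V1 they are averaged at different intervals. In SFL-V2 the clients work in parallel while the server updates one shared model sequentially.

The main result of Han et al. [1, Theorems 3.6–3.7] bounds the error of both algorithms on heterogeneous data. Their Theorems 3.8–3.9 extend it to partial participation. The proofs consist of twelve derivations, built on three drift recursions and an imported step-size lemma. We show that one drift estimate and one argument per class of objectives are enough.

### 1.2 Related Work

**Convergence of SFL.** Lin et al. [3] treat non-convex losses with equal client weights and a server that is synchronized at every step. Liang et al. [4] study generalization with equal weights and equal periods, and their optimization bounds concern averaged or randomly selected iterates. They record the equal-weight SFL-V2 case of our identity (1) and use a block-weighted norm, as we do in Appendix B.2. We know of no other proof covering the whole theorem of [1].

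**Techniques.** Following an averaged model whose gradients are evaluated at nearby points is perturbed iterate analysis [5, 6]. See [7] for blockwise averaging and [8] for sequential training. Our strongly convex induction is standard [9, 10].

Our last-iterate argument is the moving-reference-point method of Zamani and Glineur [11], which we reprove in the form needed. Related stochastic and incremental results appear in [12, 13, 14], and Attia et al. [15] combine the method with co-coercivity. Our schedule modifies the linear decay of [11] so that it respects the learning-rate cap in [1].

### 1.3 Challenges and Contributions

**Challenges.** Han et al. bound the client-side and server-side errors separately. This duplicates the work. It also applies to each block a convexity inequality that is valid only for the full gradient. We keep the model whole. The aggregation times and service order then affect only where gradients are evaluated, and the triangle inequality controls that effect.

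**Contributions.**

- We prove one descent inequality for both algorithms, for all aggregation periods, service orders and participation probabilities (Proposition 1).
- We deduce the six bounds of [1, Theorems 3.6–3.7] with no loss in any constant (Theorem 2 and Corollary 3). We use no lemma from [1].
- We show that the original statements are false without changes to the learning rates.
- We obtain the same rates under partial participation (Theorem 4). In this extension, one constant and one learning-rate cap can be worse than those stated in [1].

Sec. 2 describes the algorithms, Sec. 3 states the results, Sec. 4 gives the counterexamples, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Model

There are $N$ clients with losses $F_n$ and weights $a_n\ge0$ summing to one. The objective is $f=\sum_n a_nF_n$. A model $x=[x_c;x_s]$ has a client block and a server block. Let $x^*$ minimize $f$, and let $x^t$ be the global model after $t$ rounds. Write
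$$R=\|x^0-x^*\|,\qquad \delta_t=\mathbb E f(x^t)-f(x^*).$$

### 2.2 Algorithm Description

Let $\tau$ and $\tilde\tau$ be the client-side and server-side aggregation periods, with $\tilde\tau=\tau$ in SFL-V2. Put $K=\max\{\tau,\tilde\tau\}$ and $\tau_{\min}=\min\{\tau,\tilde\tau\}$. Round $t$ consists of the iterations $tK\le k<(t+1)K$. Its learning rate is $\eta_t$, and we write $h_t=K\eta_t$.

**Stage 1: model training.** In iteration $k$, client $n$ and the server compute a stochastic gradient $g_{n,k}$ of $F_n$ at a point $y_{n,k}$. This point consists of the client's copy of $x_c$ and the server-side model that serves it. The client subtracts $\eta_t$ times the client block of $g_{n,k}$ from its copy.

- **SFL-V1.** The server holds one copy of $x_s$ per client and updates it in the same way. We set $\lambda=1$.
- **SFL-V2.** The server holds a single copy. It handles the requests of a round one at a time, in any order chosen at the start of the round. For client $n$ it uses the rate $\lambda a_n\eta_t$, where $\lambda=1/\max_n a_n\in[1,N]$. For equal weights this rate is $\eta_t$, as in [1].

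**Stage 2: model aggregation.** Every $\tau$ iterations, the client-side copies are replaced by their $a$-weighted average. In SFL-V1 the same is done to the server-side copies every $\tilde\tau$ iterations. Neither period has to divide the other. We define $x^t$ as the model that aggregating both sides after $tK$ iterations would produce.

Appendix C.2 of [1] writes an SFL-V1 round with $\tau$ client-side and $\tilde\tau$ server-side gradients. Each iteration produces one of each, so we follow Algorithm 1 of [1] instead. The two descriptions agree when $\tau=\tilde\tau$.

### 2.3 Client Participation

Client $n$ joins each round independently with probability $q_n>0$. Let $I_n^t$ indicate that it joins round $t$, and set $g_{n,k}=0$ when it is absent.

As in [1, Appendix C.2], an aggregation adds the changes in the copies to the previous aggregate, with weights $a_n/q_n$, and then resets all copies. The SFL-V2 server rate is also divided by $q_n$. Define
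$$\omega=\sum_n\frac{a_n}{\sqrt{q_n}},\qquad Q=\sum_n\frac{a_n}{q_n}.$$
Then $1\le\omega^2\le Q$. Under full participation, $\omega=Q=1$.

## 3 Convergence Analysis

### 3.1 Assumptions

We use the assumptions of [1, Sec. 3.1 and Appendix C.3].

**Assumption 1** (Smoothness). Each $\nabla F_n$ is $S$-Lipschitz.

**Assumption 2** (Noise). Given everything that precedes its mini-batch, a participating client's $g_{n,k}$ has mean $\nabla F_n(y_{n,k})$ and variance at most $\sigma_n^2$.

**Assumption 3** (Bounded gradients). At each point, the stochastic gradient of each $F_n$ has second moment at most $G^2$. In particular, $\|\nabla F_n\|\le G$.

**Assumption 4** (Heterogeneity). $\|\nabla F_n(x)-\nabla f(x)\|\le\epsilon$ for all $n$ and $x$.

Convexity and strong convexity refer to each $F_n$. No strongly convex function satisfies Assumption 3 on the whole space. In that case we require it only at the points $x^t$ and $y_{n,k}$, so that the result is not vacuous.

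### 3.2 A Round as One Gradient Step

Define the weighted average over round $t$ by
$$\mathcal A_t[\phi]=\frac1K\sum_{k=tK}^{tK+K-1}\sum_n\frac{a_nI_n^t}{q_n}\,\phi_{n,k}.$$
Let $P$ multiply the server block by $\lambda$ and leave the client block unchanged. Adding up the updates gives, for both algorithms,
$$x^{t+1}=x^t-h_tPv_t,\qquad v_t=\mathcal A_t[g_{n,k}].\tag{1}$$
The total weight, path length and drift of the round are
$$\Omega_t=\mathcal A_t[1],\qquad \ell_t=h_t\,\mathcal A_t\|Pg_{n,k}\|,\qquad D_t=\mathcal A_t\|y_{n,k}-x^t\|,$$
with $\ell_{-1}=h_{-1}=0$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$ and
$$L_t=\|\ell_t\|_{L^2},\qquad p_t=\|P\nabla f(x^t)\|_{L^2},\qquad r_t=\mathbb E\langle\nabla f(x^t),P\nabla f(x^t)\rangle.$$
Let $\theta=1$ for SFL-V1 and $\theta=0$ for SFL-V2.

**Proposition 1** (Drift and descent). *Under Assumptions 1 and 2,*
$$D_t\le(1+\Omega_t)(\ell_t+\theta\ell_{t-1}),\tag{2}$$
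$$\delta_{t+1}\le\delta_t-h_tr_t+(1+\omega)Sh_tp_t(L_t+\theta L_{t-1})+\tfrac S2L_t^2.\tag{3}$$

The proof is in Appendix A. Neither inequality restricts the learning rate.

### 3.3 Results under Full Participation

Put
$$\gamma=\frac{8S}{\mu}-1,\qquad \zeta=\sum_na_n\sqrt{\frac{\sigma_n^2+\epsilon^2}{q_n}},\qquad \nu=\begin{cases}\sum_na_n^2\sigma_n^2&\text{(SFL-V1)},\\ \sum_na_n\sigma_n^2&\text{(SFL-V2)}.\end{cases}$$
For general convex objectives we may assume $R,G>0$, since otherwise $x^0$ is optimal and zero steps suffice. Given $C>0$, define the schedule
$$A=\frac{(T+1)^{3/2}\sqrt C}{R},\qquad U_t=\frac{T+1-t}{\sqrt{A+S(T+1-t)}},\qquad h_t=(U_t-U_{t+1})U_{t+1}.\tag{4}$$

**Theorem 2** (SFL-V1 and SFL-V2: full participation).

**$\mu$-strongly convex.** *Under Assumptions 1–3, with $h_t=4/(\mu(\gamma+t))$,*
$$\delta_T\le\frac{8(\lambda^2+2)SG^2}{\mu^2(\gamma+T)}+\frac{\gamma SR^2}{2(\gamma+T)}.\tag{5}$$

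**General convex.** *Under Assumptions 1–3, use (4) with $C=\lambda\nu+(1+\lambda^2)G^2/4$. Then $h_t\le1/(2S)$ and*
$$\delta_T\le\frac{SR^2}{2(T+1)}+R\sqrt{\frac C{T+1}}.\tag{6}$$

**Non-convex.** *Under Assumptions 1, 2 and 4, for any rates with $h_t\le1/(16\lambda S)$,*
$$\sum_{t<T}h_t\,\mathbb E\|\nabla f(x^t)\|^2\le4\delta_0+8(1+\lambda^2)S\zeta^2\sum_{t<T}h_t^2.\tag{7}$$

**Comparison with the original bounds.** We restate the bounds of [1] using the following constants.

| | $\alpha_n$ | $\alpha_n'$ | $\kappa$ |
|---|---|---|---|
| SFL-V1 | $a_n^2$ | $a_n$ | $(\tau^2+\tilde\tau^2)/\tau_{\min}^2$ |
| SFL-V2 | $a_n^2+1$ | $a_n+1$ | $1$ |

Let $V=N\sum_n\alpha_n(2\sigma_n^2+G^2)$ and $V'=\sum_n\alpha_n'(2\sigma_n^2+G^2)$.

**Corollary 3** (The bounds of [1, Theorems 3.6–3.7]). *In the three cases of Theorem 2, respectively,*
$$\delta_T\le\frac{8SV}{\mu^2(\gamma+T)}+\frac{768S^2V'}{\mu^3(\gamma+T)(\gamma+1)}+\frac{(\gamma+1)SR^2}{2(\gamma+T)},\tag{H1}$$
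$$\delta_T\le\frac{SR^2}{2(T+1)}+\frac12\Big(\frac{\kappa VR^2}{T+1}\Big)^{1/2}+\frac12\Big(\frac{24\kappa SV'R^2}{T+1}\Big)^{1/3},\tag{H2}$$
$$\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(x^t)\|^2\le\frac{4\delta_0}{\tau_{\min}}+8\kappa\tau_{\min}SN\sum_n\alpha_n(\sigma_n^2+\epsilon^2)\sum_{t<T}\eta_t^2.\tag{H3}$$
*The non-convex case covers every sequence $(\eta_t)$ allowed in [1]. The last term of (H2) can be deleted.*

**Corrections to the learning rates.** Our rates differ from those of [1] in three ways. Sec. 4 refutes the original choice in each case.

1. In [1], (H2) is asserted for all $h_t\le1/(2S)$. We prove it for an explicit schedule below that cap.
2. In [1], the SFL-V2 server ignores the weights $a_n$. Our server rate includes them. Nothing changes when the weights are equal.
3. For (H1), [1] prescribes $4/(\mu\tilde\tau(\gamma+t))$ on the client side and $4/(\mu\tau(\gamma+t))$ on the server side. We use the smaller of these on both sides. Nothing changes when $\tau=\tilde\tau$.

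### 3.4 Results under Partial Participation

**Theorem 4** (SFL-V1 and SFL-V2: partial participation). *Theorem 2 holds for arbitrary $q_n\in(0,1]$ with the following changes.*

**$\mu$-strongly convex.** *Replace $\lambda^2$ by $\lambda^2\omega^2$ in (5).*

**General convex.** *Take $C=17\lambda\omega^2G^2$.*

**Non-convex.** *Require $h_t\le1/(16\lambda QS)$.*

**Comparison with the original extension.** The strongly convex and non-convex bounds imply the corresponding inequalities of [1, Theorems 3.8–3.9]. The general convex bound has no $T^{-1/3}$ term, but its $T^{-1/2}$ term may be up to six times the original one.

For equal weights, our non-convex cap is at least half the stated one. For unequal weights it can be smaller than that. However, for SFL-V2 with $N\ge2$ it allows every rate used in the proof in [1, Appendix G.3]. For SFL-V1 with $\tau=\tilde\tau$, the original cap suffices. Appendix C checks these claims.

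## 4 Counterexamples

All three examples use exact gradients and full participation. In the last two, $x=(c,s)\in\mathbb R^2$ starts at $0$. There $c$ stays at $0$ and all server copies stay in $[-1,1]$, so the gradients along the run are bounded by $4$.

**Arbitrary small learning rates.** Let $F_n(x)=\sqrt{1+\|x\|^2}$, $x^0\ne0$ and $\eta_t=T^{-2}$. The model moves a distance $O(1/T)$, so $\delta_T\to\delta_0>0$. The right side of (H2) tends to zero.

**An unweighted SFL-V2 server.** Take $\tau=1$, $(a_1,a_2)=(3/4,1/4)$ and
$$F_1=\tfrac12c^2+\tfrac12(s-1)^2,\qquad F_2=\tfrac12c^2+\tfrac12(s+1)^2.$$
Then $S=\mu=1$ and $x^*=(0,1/2)$. If the server uses the same rate $\eta$ for both clients, a round maps $s$ to $(1-\eta)^2s\pm\eta^2$. This preserves $|s|\le2/5$ whenever $\eta\le4/7$, which includes all rates allowed in [1].

Hence $\delta_t\ge1/200$ and $\|\nabla f(x^t)\|\ge1/10$ for all $t$. For large $T$ this contradicts (H1), contradicts (H2) for every admissible schedule, and contradicts (H3) for $\eta_t=T^{-1/2}$. For (H2), Assumption 3 can be made global by continuing each function $u^2/2$ linearly outside $[-2,2]$.

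**The original strongly convex rates in SFL-V1.** Take $\tau=1$, equal weights and
$$F_1=\tfrac12c^2+\tfrac12(s-1)^2,\qquad F_2=\tfrac12c^2+(s+1)^2.$$
Then $\mu=1$, $S=2$ and $x^*=(0,-1/3)$. The prescribed server rate $4/(15+t)$ does not depend on $\tilde\tau$. Fix $T$ and let $\tilde\tau\to\infty$. In each round the two server copies approach $1$ and $-1$, so $x^T\to0$ and $\delta_T\to1/12$. The right side of (H1) is $O(1/T)$ uniformly in $\tilde\tau$.

## 5 Conclusion

Both SFL algorithms take one perturbed gradient step per round, with a perturbation controlled by the length of the recent path. Once the learning rates are corrected, this gives the full-participation bounds of Han et al. and a faster general convex rate. Our general convex schedule requires the horizon and the problem constants. Under partial participation we have not matched every constant and cap stated in [1].

## Appendix A: Basic Facts and Proof of Proposition 1

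### A.1 Basic facts

Let $B_n(x,y)=F_n(x)-F_n(y)-\langle\nabla F_n(y),x-y\rangle$. We use three textbook inequalities [16, Lemma 1.2.3, Theorems 2.1.5 and 2.1.10].

- Smoothness gives $B_n(x,y)\le\frac S2\|x-y\|^2$.
- Smoothness and convexity give co-coercivity: $\|\nabla F_n(x)-\nabla F_n(y)\|^2\le2SB_n(x,y)$.
- Strong convexity gives $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^*))$.

By Assumptions 1–2 and induction, all iterates and gradients have finite second moments. If $z$ and $\phi_n$ are determined before round $t$, then
$$\mathbb E\langle v_t,z\rangle=\mathbb E\,\mathcal A_t\langle\nabla F_n(y_{n,k}),z\rangle,\qquad \mathbb E\,\mathcal A_t[\phi_n]=\mathbb E\sum_na_n\phi_n.\tag{8}$$
The weight $\Omega_t$ is independent of $x^t$ and is at most $Q$. Minkowski's inequality gives $\|\Omega_t\|_{L^2}\le\omega$ and, under Assumption 3,
$$p_t\le\lambda G,\qquad\|v_t\|_{L^2}\le\omega G,\qquad L_t\le\lambda\omega Gh_t.\tag{9}$$

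### A.2 Proof of Proposition 1

**Drift in SFL-V1.** Let $\bar g_j=\sum_n(a_n/q_n)g_{n,j}$. Fix one block and an iteration $k$ of round $t$. An earlier iteration $j$ enters $y_{n,k}$ through $\bar g_j$ if that block has been aggregated since, and through $g_{n,j}$ otherwise. It enters $x^t$ through $\bar g_j$ if $j<tK$, and not at all otherwise. For $j\le k-K$ the two contributions cancel. Therefore
$$x^t-y_{n,k}=\sum_{j=\max\{0,\,k-K+1\}}^{k-1}\eta_{\lfloor j/K\rfloor}\,c_{n,j}.\tag{10}$$
On each block, $c_{n,j}$ is one of $g_{n,j}$, $\bar g_j$, $g_{n,j}-\bar g_j$ and $0$, and the choice does not depend on $n$. In particular, $\|c_{n,j}\|\le\|g_{n,j}\|+\|\bar g_j\|$.

Take norms in (10) and apply $\mathcal A_t$. The terms $\|g_{n,j}\|$ contribute at most $\ell_t+\ell_{t-1}$. The terms $\|\bar g_j\|$ contribute at most $\Omega_t(\ell_t+\ell_{t-1})$.

**Drift in SFL-V2.** Both blocks start the round at $x^t$. The clients' own steps contribute at most $\ell_t$ to $D_t$. The server stays within distance $\ell_t$ of $x_s^t$, so it contributes at most $\Omega_t\ell_t$. This proves (2).

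**Descent.** By (1) and smoothness,
$$f(x^{t+1})\le f(x^t)-h_t\langle P\nabla f(x^t),v_t\rangle+\tfrac S2\ell_t^2.$$
Use (8) and replace each $\nabla F_n(y_{n,k})$ by $\nabla F_n(x^t)$. Assumption 1 gives
$$\mathbb E\langle P\nabla f(x^t),v_t\rangle\ge r_t-S\,\mathbb E\big[\|P\nabla f(x^t)\|D_t\big].$$
By (2), Cauchy–Schwarz and the independence of $\Omega_t$ and $x^t$, the last expectation is at most $(1+\omega)p_t(L_t+\theta L_{t-1})$. This proves (3). ∎

## Appendix B: Proof of Theorems 2 and 4

### B.1 Strongly convex case

Let $m=\gamma+t\ge7$, and note that $h_{t-1}\le\frac87h_t$. By (9), the last two terms of (3) total at most
$$\lambda^2\Big[\big(1+\tfrac87\theta\big)\omega(1+\omega)+\tfrac12\omega^2\Big]SG^2h_t^2\le3(\lambda^2\omega^2+2)SG^2h_t^2.$$
For $\theta=0$ this uses $\omega\ge1$. For $\theta=\lambda=1$ it follows from $\frac5{14}(\omega-3)^2\ge0$.

Put $M=8(\lambda^2\omega^2+2)SG^2/\mu^2+\gamma SR^2/2$. Since $h_tr_t\ge2\mu h_t\delta_t\ge7\delta_t/m$, we obtain
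$$\delta_{t+1}\le(1-7/m)\delta_t+6M/m^2.$$
Smoothness gives $\delta_0\le SR^2/2\le M/\gamma$. If $\delta_t\le M/m$, then $\delta_{t+1}\le M(m-1)/m^2\le M/(m+1)$. Hence $\delta_T\le M/(\gamma+T)$. ∎

### B.2 General convex case

**The schedule.** Put $m_t=T+1-t$, $u_t=U_t-U_{t+1}$ and $H_t=m_t/(A+Sm_t)$. From (4), $0\le u_t\le(A+Sm_t)^{-1/2}$. Thus
$$u_t\le A^{-1/2},\qquad u_t/U_t\le1/m_t,\qquad\max\{h_{t-1},h_t\}\le H_t.\tag{11}$$
The function $m\mapsto m^2/(A+Sm)$ has derivative at most $1/S$, so $h_t\le\frac12(U_t^2-U_{t+1}^2)\le1/(2S)$. For the analysis only, we also run round $T$, whose step is $h_T=0$.

**The last iterate.** Define
$$e_t=\mathbb E\,\mathcal A_tB_n(x^t,y_{n,k}),\qquad b_t=\mathbb E\,\mathcal A_tB_n(x^*,y_{n,k}).$$
Convexity gives $B_n\ge0$. For $z$ determined before round $t$, (8) and the definition of $B_n$ give
$$\mathbb E\langle v_t,x^t-z\rangle=\mathbb E[f(x^t)-f(z)]-e_t+\mathbb E\,\mathcal A_tB_n(z,y_{n,k}).\tag{12}$$
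Following [11], set $\beta_j=1/U_{j+1}-1/U_j\ge0$ for $j<T$, and
$$w_t=\frac{x^t-x^*}{U_0}+\sum_{j<t}\beta_j(x^t-x^j).$$
The coefficients sum to $1/U_t$. By (1), for $t<T$,
$$w_{t+1}=w_t+\frac{x^{t+1}-x^t}{U_{t+1}}=w_t-u_tPv_t.$$
Define $w_{T+1}$ by the last expression. Expanding $\langle w_{t+1},P^{-1}w_{t+1}\rangle$ and telescoping yields
$$\sum_{t=0}^Tu_t\langle v_t,w_t\rangle\le\frac{R^2}{2U_0^2}+\frac\lambda2\sum_{t=0}^Tu_t^2\|v_t\|^2.$$
On the other hand, (12) gives
$$\mathbb E\langle v_t,w_t\rangle\ge\frac{\delta_t-e_t}{U_t}-\sum_{j<t}\beta_j\delta_j+\frac{b_t}{U_0}.$$
Multiply by $u_t$ and sum. For $j<T$, the coefficient of $\delta_j$ is $u_j/U_j-\beta_jU_{j+1}=0$. The coefficient of $\delta_T$ is $1$. Hence
$$\delta_T\le\frac{SR^2}{2(T+1)}+\frac{AR^2}{2(T+1)^2}+E_1+E_2,$$
where
$$E_1=\sum_{t=0}^T\frac{e_t}{m_t},\qquad E_2=\sum_{t=0}^Tu_t\Big(\frac{\lambda u_t}2\,\mathbb E\|v_t\|^2-\frac{b_t}{U_0}\Big).$$
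Let $J=(T+1)/(2A)$. By the choice of $A$, (6) follows once $E_1+E_2\le CJ$.

**Arbitrary participation.** Since $B_n(x,y)\le2G\|x-y\|$, inequalities (2), (9) and (11) give
$$e_t\le2G\,\mathbb ED_t\le8\lambda\omega^2G^2H_t.$$
As $H_t/m_t\le1/A$, we get $E_1\le16\lambda\omega^2G^2J$. Dropping $b_t$ gives $E_2\le\lambda\omega^2G^2J$. This proves the general convex case of Theorem 4, and with it the $O(T^{-1/2})$ rate in every setting.

**The sharper constant under full participation.** We first bound the mean squared drift:
$$\mathbb E\,\mathcal A_t\|y_{n,k}-x^t\|^2\le\tfrac13(\lambda^2+2)G^2H_t^2.\tag{13}$$

In SFL-V1, the identity $\sum_na_n\|g_{n,j}\|^2=\|\bar g_j\|^2+\sum_na_n\|g_{n,j}-\bar g_j\|^2$ holds on each block. It gives $\sum_na_n\mathbb E\|c_{n,j}\|^2\le G^2$. Minkowski's inequality in (10) then bounds the left side of (13) by $G^2H_t^2$.

In SFL-V2, fix the service order and give each request of client $n$ the weight $a_n/K$. Suppose a request is preceded in its round by $i$ requests of the same client, and by requests of total weight $s$. Its client and server drifts have $L^2$ norms at most $(i/K)Gh_t$ and $\lambda sGh_t$. The weighted averages of $(i/K)^2$ and $s^2$ are left Riemann sums of $\int_0^1s^2\,ds$, so each is at most $1/3$. This proves (13).

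Now use $B_n(x,y)\le\frac S2\|x-y\|^2$ and $SH_t^2/m_t=Sm_t/(A+Sm_t)^2\le1/(4A)$. They give
$$E_1\le\tfrac1{12}(\lambda^2+2)G^2J.$$

For $E_2$, note that $v_t=\mathcal A_t[g_{n,k}-\nabla F_n(x^*)]$. Jensen's inequality, Assumption 2 and co-coercivity give
$$\mathbb E\|v_t\|^2\le\nu+2Sb_t.$$
In SFL-V1, apply Jensen's inequality over $k$ first. The $N$ noises of one iteration are conditionally orthogonal, which gives the weights $a_n^2$ in $\nu$.

Thus $z_t=(\mathbb E\|v_t\|^2-\nu)_+$ satisfies $z_t\le G^2$ and $b_t\ge z_t/(2S)$. Put $\rho=S(T+1)/A$. Using $\sum_tu_t=U_0$, we find
$$E_2\le\lambda\nu J+\sum_t\frac{u_tz_t}2\Big(\frac\lambda{\sqrt A}-\frac1{SU_0}\Big)\le\lambda\nu J+G^2J\Big(\frac\lambda{\sqrt{1+\rho}}-\frac1\rho\Big)_+.$$
By the AM–GM inequality and $\rho^2-5\rho+12\ge0$,
$$\frac\lambda{\sqrt{1+\rho}}\le\frac{\lambda^2}6+\frac3{2(1+\rho)}\le\frac{\lambda^2}6+\frac1{12}+\frac1\rho.$$
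Adding the two estimates gives $E_1+E_2\le\big(\lambda\nu+(1+\lambda^2)G^2/4\big)J=CJ$. ∎

### B.3 Non-convex case

For a participating client, write
$$g_{n,k}=\nabla f(x^t)+\xi_{n,k}+\big(\nabla F_n(y_{n,k})-\nabla F_n(x^t)\big).$$
Here $\xi_{n,k}$ is the gradient noise plus $\nabla F_n(x^t)-\nabla f(x^t)$. Its conditional second moment is at most $\sigma_n^2+\epsilon^2$.

Put $X_t=\omega h_tp_t$ and $Y_t=\lambda\zeta h_t$. Minkowski's inequality, (2) and $\lambda Sh_t(1+Q)\le1/8$ give
$$L_t\le X_t+Y_t+\lambda Sh_t\|D_t\|_{L^2}\le X_t+Y_t+\tfrac18(L_t+L_{t-1}).$$
Let $L,X,Y$ be the Euclidean norms of these sequences over $0\le t<T$. Then $L\le\frac43(X+Y)$. Sum (3) and apply Cauchy–Schwarz:
$$\sum_{t<T}h_tr_t\le\delta_0+S\big[2(1+\theta)XL+\tfrac12L^2\big].\tag{14}$$
The bracket is at most
$$\tfrac19(56X^2+64XY+8Y^2)\le12X^2+4Y^2\quad\text{if }\theta=1,$$
$$\tfrac19(32X^2+40XY+8Y^2)\le12X^2+2Y^2\quad\text{if }\theta=0.$$
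Since $p_t^2\le\lambda r_t$ and $\lambda\omega^2Sh_t\le1/16$, we have $12SX^2\le\frac34\sum_{t<T}h_tr_t$. Therefore
$$\sum_{t<T}h_tr_t\le4\delta_0+8(1+\theta)\lambda^2S\zeta^2\sum_{t<T}h_t^2.$$
Now (7) follows from $r_t\ge\mathbb E\|\nabla f(x^t)\|^2$ and $(1+\theta)\lambda^2\le1+\lambda^2$. ∎

## Appendix C: Comparison of Bounds

### C.1 Proof of Corollary 3

We have
$$N\sum_na_n^2\ge1,\qquad\lambda^2a_n^2\le\alpha_n,\qquad K(1+\lambda^2)a_n^2\le\kappa\tau_{\min}\alpha_n.\tag{15}$$
The last two inequalities use $2\tau\tilde\tau\le\tau^2+\tilde\tau^2$ in SFL-V1 and $\lambda a_n\le1$ in SFL-V2.

- For (H1), we have $\lambda^2G^2\le V$ and $G^2\le V'$. Its middle term equals $96SV'/(\mu^2(\gamma+T))$, so (5) implies it.
- For (H2), (15) gives $1+\lambda^2\le\kappa N\sum_n\alpha_n$. Also $2\lambda\nu\le\kappa N\sum_n\alpha_n\sigma_n^2$, using $\kappa\ge2$ in SFL-V1 and $2a_n\le a_n^2+1$ in SFL-V2. Hence $4C\le\kappa V$.
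- For (H3), divide (7) by $K$, then use (15) and $\zeta^2\le N\sum_na_n^2(\sigma_n^2+\epsilon^2)$.

The non-convex conditions of [1] include $h_t\le1/(16S)$ and, for SFL-V2, $h_t\le1/(8SN^2)$. They imply $h_t\le1/(16\lambda S)$. ∎

### C.2 Partial participation

The bounds of [1] add $NG^2\sum_n\alpha_n/q_n$ to $V$, and replace $\alpha_n$ by $\alpha_n/q_n$ in (H3). Cauchy–Schwarz gives
$$\omega^2\le N\sum_n\frac{a_n^2}{q_n},\qquad\zeta^2\le N\sum_n\frac{a_n^2(\sigma_n^2+\epsilon^2)}{q_n}.$$
So (H1) and (H3) follow from (15) as before. For (H2), $\kappa V/4\ge\lambda\omega^2G^2/2=C/34$, and $\sqrt{34}<6$.

For equal weights, the stated non-convex caps imply $h_t\le1/(8\lambda QS)$, which is twice our cap. The proof in [1, Appendix G.3] assumes $h_t\le1/(8SN^2\sum_n1/q_n)$. For $N\ge2$ this implies our condition, because $\lambda Q\le\sum_n1/q_n$.

Finally, consider SFL-V1 with $\tau=\tilde\tau$. All copies start the round at $x^t$ and are not aggregated within it, so $D_t\le\ell_t$. Then $Sh_t\le1/16$ already gives $L\le\frac43(X+Y)$, and the bracket in (14) becomes $XL+\frac12L^2\le6X^2+4Y^2$. The original cap also gives $\omega^2Sh_t\le1/8$. Thus $6SX^2\le\frac34\sum_{t<T}h_tr_t$, and (7) follows. ∎
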